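# Gaussian Process Optimization by Maximizing Sample Paths: Posterior Width and the Worst-Case Regret over Arm Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Gaussian processes make the posterior cheap to compute, but leave two questions open when the number $A$ of arms is exponentially large. How should the next arm be selected? Which regret is achievable, between $\sqrt{Td_{\rm eff}}$ and $\sqrt{Td_{\rm eff}\log A}$?

We introduce SPS (*sample-path sketching*), which accesses the arms only through the exact maximization oracle of Thompson sampling. Take any bounded kernel, any finite arm set, and any bounded reward with a known bound on its RKHS norm. SPS makes $\widetilde O(d_{\rm eff})$ oracle calls and $\widetilde O(T+d_{\rm eff}^3)$ other operations in total. Its expected regret is $\widetilde O((\Gamma+\sqrt{d_{\rm eff}})\sqrt T)$, where $\Gamma\le\sqrt{2d_{\rm eff}\log A}$ is a Gaussian width of the posterior.

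We then prove that this width is unavoidable, even for fully adaptive learners with unlimited computation. Fix any feature map of rank $D\ge2$ on a finite domain $\mathcal X$, and let the reward be any bounded linear function of the features. The minimax regret on the hardest arm set in $\mathcal X$ is $\min\{T,(\Gamma_0+\sqrt D)\sqrt T\}$, up to powers of $\log(TD\log|\mathcal X|)$, where $\Gamma_0$ is the unregularized width. For a fixed RKHS ball, our two bounds use different regularization levels and need not match.

**Keywords:** Gaussian process optimization; kernelized bandits; minimax regret; Gaussian width; inducing points

## 1. Introduction

In Gaussian process (GP) optimization, a learner evaluates an unknown function at $T$ points under noise and competes with the best point. The BKB algorithm of Calandriello et al. (2019) preserves the regret of GP-UCB (Srinivas et al., 2010) with about $d_{\rm eff}$ inducing points, where $d_{\rm eff}$ is the effective dimension. It still scores every arm in every round, and its authors leave open how to search arm sets that cannot be enumerated. Such sets also raise a statistical question, since $\log A$ is no longer negligible. We review the existing approaches.

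**Elimination and experimental design:** Regret $\widetilde O(\sqrt{Td_{\rm eff}\log A})$ is attained by Valko et al. (2013), Camilleri et al. (2021), and Li and Scarlett (2022). These methods enumerate arms or maximize a posterior variance. The latter can be NP-hard even when sample paths are easy to maximize (Wycoff, 2026).

**Randomized exploration:** Thompson sampling only maximizes sample paths, which makes additive models tractable (Mutný and Krause, 2018). It uses $T$ maximizations, and its general frequentist bound has an extra factor $\sqrt{d_{\rm eff}}$ (Chowdhury and Gopalan, 2017). Recent randomized methods for linear bandits address the worst-case dependence on the feature dimension (Wei, 2026; arXiv:2612.40460).

**Gaussian widths:** In linear bandits, the union bound over arms can be replaced by a Gaussian width (Katz-Samuels et al., 2020). Wagenmaker et al. (2021) obtain regret bounds of this form, with an efficient implementation for semi-bandit feedback. The idea of bounding regret from above by a width is therefore not new.

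**Lower bounds:** Ma and Scarlett (2026) prove a lower bound of order $\sqrt{Td_{\rm eff}}$, up to logarithms, for every non-constant kernel. Larger bounds are known for special sets, such as hypercubes and balls (Lattimore and Szepesvári, 2020). The general width lower bounds that we know concern non-adaptive sampling, and adaptivity can beat the width polynomially (Maiti et al., 2026).

### 1.1. Contributions

First, we show that $\widetilde O(d_{\rm eff})$ sample-path maximizations suffice to attain the width bound, for every kernel (Theorems 1 and 2). The inducing points are maximizers of weighted posterior samples. The analysis shows that adding such a point decreases the width at a rate proportional to its cube.

Second, we prove a width lower bound against all adaptive learners (Theorem 3). For bounded linear rewards, it determines the minimax regret on the hardest arm set of every finite domain, up to logarithms (Corollary 4). Bounds based on rank, information gain or cardinality can only grow when arms are added. In this setting, the width bound is the best possible bound with that property, up to logarithms.

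## 2. Background

**Notation.** We write $c,C$ for positive absolute constants that may change between lines, and $\|u\|_V^2=u^\top Vu$. A *standard* vector has law $\mathcal N(0,I)$. The notation $\widetilde O$ hides powers of $\log(2TF)$, with $F$ defined below.

**Optimization under bandit feedback.** Let $\mathcal X$ be finite, and let $k(x,x')=\langle\phi(x),\phi(x')\rangle$ have rank $D$, with $\phi(x)\in\mathbb R^D$ and $\|\phi(x)\|\le1$. The rank may be as large as $|\mathcal X|$. The arm set is $\mathcal A\subseteq\mathcal X$, with $A=|\mathcal A|$.

The reward $f=\langle\theta,\phi(\cdot)\rangle$ satisfies $|f|\le1$ on $\mathcal A$ and $\|f\|=\|\theta\|\le F$, for a known $F\ge1$. At round $t$ the learner pulls $x_t\in\mathcal A$ and sees $y_t=f(x_t)+\eta_t$, with conditionally 1-sub-Gaussian noise. Writing $\Delta(x)=\max_{\mathcal A}f-f(x)$, the regret is $R_T=\sum_{t\le T}\Delta(x_t)$.

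**The oracle.** We can draw a prior path $\xi_0\sim{\rm GP}(0,k)$ and evaluate it at given arms. One *oracle call* returns an exact maximizer over $\mathcal A$ of $a\xi_0+\sum_i\alpha_ik(x_i,\cdot)$, for coefficients of our choice. One round of Thompson sampling is one such call (Wilson et al., 2020).

**Measuring complexity.** For a distribution $p$ on $\mathcal X$, let $\Sigma_p=\mathbb E_p[\phi\phi^\top]$. For $\lambda>0$, the effective dimension and the information gain are
$$d_\lambda=\max\Big\{1,\ \max_p{\rm tr}\,\Sigma_p(\Sigma_p+\lambda I)^{-1}\Big\},\qquad \gamma_\lambda=\max_p\log\det(I+\Sigma_p/\lambda).$$
They satisfy $\gamma_\lambda\le d_\lambda(1+\log(1+1/\lambda))$. The *posterior width* is
$$\Gamma_\lambda=\sup\ \mathbb E\big\langle(\Sigma_p+\lambda I)^{-1/2}\phi(x),\,g\big\rangle ,$$
where the supremum is over all joint laws of $(x,g)$ with $g$ standard, and $p$ is the law of $x$. This is Fernique's coupling functional, in the metric induced by $p$ itself. We set $G_\lambda=\Gamma_\lambda+\sqrt{d_\lambda}$.

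For $\lambda=1/(TF^2)$ we write $d_{\rm eff}=d_\lambda$. In that case, condition ${\rm GP}(0,F^2k)$ on $T$ evaluations allocated according to $p$. Then $\Gamma_\lambda/\sqrt T$ is the largest mean height, over all $p$, of a centered posterior path at a random point with law $p$.

**Lemma 1.** *Let $x\in\mathcal X$ and a standard $g$ be jointly distributed, and let $U$ be a $D\times D$ matrix.*

*(a) We have $\Gamma_\lambda\le\min\{\sqrt{2d_\lambda\log|\mathcal X|},\sqrt{d_\lambda D}\}$.*

*(b) If an event $E$ has probability $q>0$ and $U(\mathbb E[\phi\phi^\top1_E]+\lambda I)U^\top\preceq I$, then*
$$\mathbb E[\langle U\phi(x),g\rangle1_E]\le\sqrt q\,\big(\Gamma_\lambda+\sqrt{2d_\lambda\log(1/q)}\big)\le2q^{1/4}G_\lambda .$$

*(c) If a random variable $\zeta$ has $|\zeta|\in\{0\}\cup[w_0,1]$ and $U(\mathbb E[\zeta^2\phi\phi^\top]+\lambda I)U^\top\preceq I$, then*
$$\mathbb E\langle\zeta U\phi(x),g\rangle\le4G_\lambda(1+\log(1/w_0)).$$

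Let $\Gamma_0=\sup_{\lambda>0}\Gamma_\lambda$. By (b) with $q=1$, it is the supremum of $\mathbb E\langle U\phi(x),g\rangle$ over all couplings and all $U$ with $U\Sigma_pU^\top\preceq I$. It cannot increase under a linear change of features.

## 3. Sample-Path Sketching

### 3.1. The algorithm

SPS works in epochs. Each epoch starts with an accuracy $\varepsilon$ and an estimate $\mu$ of $f$. Arms that appear poor are discounted through
$$w(x)=\frac{\varepsilon}{\varepsilon+\max_{\mathcal A}\mu-\mu(x)},\qquad\psi(x)=w(x)\phi(x).$$
Gap-weighted features of this kind are also used by Zhu et al. (2022).

A dictionary of arms $x_i$ with weights $r_i$ defines
$$V=F^{-2}I+\sum_ir_i\psi(x_i)\psi(x_i)^\top,\qquad N(g)=\max_{x\in\mathcal A}|\langle V^{-1/2}\psi(x),g\rangle|,\qquad W(V)=\mathbb EN(g).$$

**Probes.** A *probe* draws a centered posterior path $\xi=\langle V^{-1/2}\phi(\cdot),g\rangle$ and approximately maximizes $w|\xi|$. It returns an arm $x$, its *value* $w(x)|\xi(x)|$, and its *variance* $s=\|\psi(x)\|^2_{V^{-1}}$.

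To test whether $N(g)\ge v$, and find a witness if so, it suffices to maximize $\pm\xi+(v/\varepsilon)\mu$. We bisect on $[0,\max|\xi|]$ for $\lceil\log_2(9T^{5/2})\rceil$ steps. Whenever $w\ge w_0:=1/(9\sqrt T)$ on $\mathcal A$, the returned value is at least $(1-T^{-2})N(g)$.

**Algorithm SPS.** Let $L=\lceil C_0\log(2TF)\rceil$, with $C_0$ a large constant, and let $c_1$ be a small constant. Start with $\varepsilon=4$ and $\mu=0$. While $\varepsilon\ge T^{-1/2}$, run the following epoch.

1. Empty the dictionary. Set $b=c_1\varepsilon/\sqrt L$ and $n=0$.
2. Make $L$ probes, called the *pilot*. If their mean value is at most $2b$, go to step 5.
3. Let $x^\circ$ be a pilot arm of largest variance $s^\circ$, and set $\rho=1/(Ls^\circ)$. Make one more probe, with result $(x,s)$. Add $x^\circ$ to the dictionary with weight $\rho$. If $s\le s^\circ$, also add $x$ with weight $\rho$.
4. Increase $n$ by $2\rho$. If $n>T$, leave the epoch loop. Otherwise return to step 2.
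5. Pull each dictionary arm $\lceil r_iw(x_i)^2\rceil$ times. Replace $\mu$ by the ridge estimate with penalty $F^{-2}$, computed from these pulls only. Halve $\varepsilon$.

After the loop, play a maximizer of $\mu$. Stop as soon as $T$ pulls have been made. Choosing the number of repetitions from the posterior variance follows Calandriello et al. (2022).

### 3.2. Complexity analysis

**Theorem 1.** *SPS keeps $\widetilde O(d_{\rm eff})$ inducing points and makes $\widetilde O(d_{\rm eff})$ oracle calls. It uses $\widetilde O(d_{\rm eff}^2)$ evaluations of kernels and prior paths, and $\widetilde O(T+d_{\rm eff}^3)$ other arithmetic operations.*

*Proof.* Let $\lambda=1/(TF^2)$. Adding $x^\circ$ multiplies $\det V$ by $1+1/L$. While $n\le T$, we have $\log\det(F^2V)\le\gamma_\lambda$. Each of the $O(L)$ epochs therefore has at most $2L\gamma_\lambda+2$ iterations, and each iteration uses $O(L^2)$ calls.

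Let $\mathcal S$ be the dictionary and $\Omega={\rm diag}(r_iw(x_i)^2)$. With $g'$ standard, a posterior path is
$$\xi=F\xi_0-k_{\mathcal S}(\cdot)^\top(K_{\mathcal S}+F^{-2}\Omega^{-1})^{-1}\big(F\xi_0(\mathcal S)+\Omega^{-1/2}g'\big).$$
With an incrementally updated Cholesky factor, a probe costs $\widetilde O(d_{\rm eff})$ evaluations and $\widetilde O(d_{\rm eff}^2)$ operations. Step 5 averages the rewards and solves one system of size $|\mathcal S|$. ∎

## 4. Regret Analysis

### 4.1. Upper bound

**Theorem 2.** *In the setting of Section 2, let $\lambda=1/(TF^2)$ and compute $G_\lambda$ and $\gamma_\lambda$ on $\mathcal A$. Then SPS satisfies*
$$\mathbb ER_T\le C\big(G_\lambda\sqrt T\,L^{3/2}+\gamma_\lambda L^2\big).$$
*In particular, $\mathbb ER_T=\widetilde O(G_\lambda\sqrt T)\le\widetilde O(\sqrt{Td_{\rm eff}\log(2A)})$.*

The proof is in Appendix B. It rests on the following estimate, in which $\bar G=4G_\lambda(1+\log(1/w_0))$.

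**Lemma 2.** *Let $T$ exceed an absolute constant. Suppose that $w\ge w_0$, $\bar G\le\sqrt T$, and $W:=W(V)\ge8\bar G/\sqrt T$. Fix $s^\circ>0$ such that a probe $(x,s)$ has $\mathbb P(s>s^\circ)\le1/300$. Set $\rho=1/(Ls^\circ)$ and $V'=V+\rho\,\psi(x)\psi(x)^\top1\{s\le s^\circ\}$. Then*
$$\mathbb E[W-W(V')]\ge c\,\rho\,W^3/\bar G^2 .$$

### 4.2. Lower bound

In this subsection the noise is standard Gaussian, and the learner is told $k$ and $\mathcal A$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $T,|\mathcal X|\ge2$, $\lambda>0$, and $\ell=2+\log(Td_\lambda\log|\mathcal X|)$. Suppose that $\Gamma_\lambda\ge\ell^C\sqrt{d_\lambda}$. Then there is $\mathcal A\subseteq\mathcal X$ on which every learner suffers*
$$\mathbb ER_T\ge\ell^{-C}\min\{T,\Gamma_\lambda\sqrt T\}$$
*for some $f$ with $|f|\le1$ on $\mathcal A$ and $\|f\|^2\le D/(\lambda T)$.*

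By analogy with hereditary discrepancy, define
$$\mathfrak R_T(\mathcal X)=\max_{\emptyset\ne\mathcal A\subseteq\mathcal X}\ \inf_{\rm learner}\ \sup_f\ \mathbb ER_T ,$$
where $f$ ranges over all linear functions of $\phi$ with $|f|\le1$ on $\mathcal A$.

**Corollary 4.** *Let $\mathcal X$ be any finite domain of rank $D\ge2$. For $T\ge2$ and $\ell=2+\log(TD\log|\mathcal X|)$,*
$$\ell^{-C}\le\frac{\mathfrak R_T(\mathcal X)}{\min\{T,(\Gamma_0+\sqrt D)\sqrt T\}}\le\ell^C .$$

*Proof.* For the upper bound, express $\phi(\mathcal A)$ in a basis of maximal volume chosen among its elements. All coordinates then lie in $[-1,1]$. After division by $\sqrt D$, the features have norm at most 1 and every admissible $f$ has norm at most $D$. Theorem 2 applies with $F=D$ and $G_\lambda\le\Gamma_0+\sqrt D$. Also $R_T\le2T$.

For the lower bound, if $\Gamma_0\ge2\ell^C\sqrt D$, apply Theorem 3 with a $\lambda$ such that $\Gamma_\lambda\ge\Gamma_0/2$. Otherwise choose $\min\{D,T\}$ linearly independent arms. They form an unstructured bandit, whose regret is at least $c\min\{T,\sqrt{DT}\}$ (Lattimore and Szepesvári, 2020, Theorem 15.2). ∎

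### 4.3. Sketch of the lower bound

The difficulty is that an adaptive learner may locate a promising region cheaply and then spend its budget there. We prevent this in three ways.

First, we reveal a random arm gradually through a Gaussian channel, and use one short increment of the innovation process as the reward function. This function is high at the arm, but independent of all coarser information about it.

Second, different increments are independent. Copies of the learner run on different increments can therefore rarely concentrate their measurements on a common direction. For some increment, the learner gains little information about the arm.

Third, we hide the arm among random decoys. There are too many to search with that information, but too few for any of them to be nearly optimal. Appendix C gives the full proof.

## 5. Discussion

**Structured kernels.** Let $\mathcal A$ be a product grid in $[0,1]^n$ with polynomially many points per axis. Let $k$ be an average of kernels on the bags of a given tree decomposition of bounded width. Dynamic programming implements the oracle. SPS then runs in time polynomial in $n$, $T$ and $F$, with regret $\sqrt{nTd_{\rm eff}}$ up to logarithms.

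**Width versus cardinality.** Take $n^2$ orthonormal arms together with a hypercube in $n$ further coordinates. Applying Lemma 1(b) to each part gives $\Gamma_0=O(n\sqrt{\log n})$. The usual coefficient $\min\{D,\sqrt{D\log A}\}$ is of order $n^{3/2}$.

**The maximum over arm sets is necessary.** For $\mathcal X=\{\pm e_i\}_{i\le D}\cup\{\pm1/D\}^D$, the hypercube gives $\Gamma_0\ge D\sqrt{2/\pi}$. Yet some $\pm e_i$ is always optimal, so the regret on $\mathcal X$ itself is $O(\sqrt{DT})$.

**What remains open.** For the RKHS ball of radius $F$, Theorem 2 uses $\lambda=1/(TF^2)$, whereas Theorem 3 needs $\lambda=D/(TF^2)$. Theorem 3 can also be applied to any low-rank projection of the features, but we do not characterize the regret over general RKHS balls. We have not optimized the logarithmic exponents, and we do not treat inexact oracles.

## Appendix A. Tools and proof of Lemma 1

We use the following published results.

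**(T1) Transport** (Talagrand, 1996). A vector whose law has relative entropy at most $\kappa$ from $\mathcal N(0,I)$ can be coupled with a standard vector at mean squared distance at most $2\kappa$. Consequently $\mathbb E\|\mathbb E[g\mid Y]\|^2\le2I(g;Y)$ for standard $g$ and any $Y$.

**(T2) Sub-Gaussian comparison** (Vershynin, 2018, Sections 8.5–8.6). Suppose that $\mathbb Ee^{\langle a,Z\rangle}\le e^{\|a\|^2/2}$ for all $a$. For any finite set of vectors $a$, with probability at least $1-2e^{-u^2}$,
$$\max_a|\langle a,Z\rangle|\le C\big(\mathbb E\max_a|\langle a,g\rangle|+u\max_a\|a\|\big).$$

**(T3) Gaussian channels** (Duncan, 1970; Liptser and Shiryaev, 2001). Let $z=z(x)$ take finitely many values, and let $Y_t=tz+B_t$ for an independent Brownian motion $B$. Let $\mathcal F_t$ be the filtration of $Y$, and put $M_t=\mathbb E[z\mid\mathcal F_t]=\mathbb E[z\mid Y_t]$ and $e(t)=\mathbb E\|z-M_t\|^2$. Then:

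- $e$ is continuous and nonincreasing, and $2I(x;\mathcal F_t)=\int_0^te$;
- the innovation $Y_t-\int_0^tM_s\,ds$ is an $(\mathcal F_t)$-Brownian motion;
- a Brownian motion with bounded adapted drift $v_s$ has relative entropy at most $\frac12\mathbb E\int\|v_s\|^2ds$ from Wiener measure.

**(T4) Noncommutative Khintchine** (Lust-Piquard, 1986). For symmetric matrices $Q_j$, independent random signs $\sigma_j$, and the Schatten norm of even order $p$,
$$\Big(\mathbb E\big\|\textstyle\sum_j\sigma_jQ_j\big\|_p^p\Big)^{1/p}\le C\sqrt p\,\big\|(\textstyle\sum_jQ_j^2)^{1/2}\big\|_p .$$

**(T5) Selection bias** (Russo and Zou, 2016; Xu and Raginsky, 2017). If $\Psi(X,h)$ is centered and sub-Gaussian with variance proxy $\sigma^2$ for each fixed $h$, then $|\mathbb E\Psi(X,\mathsf h)|\le\sqrt{2\sigma^2I(X;\mathsf h)}$ for every random $\mathsf h$.

**Proof of Lemma 1.** (a) The vector $z=(\Sigma_p+\lambda I)^{-1/2}\phi(x)$ has $\mathbb E\|z\|^2\le d_\lambda$, and $\mathbb E\langle z,g\rangle=\mathbb E\langle z,\mathbb E[g\mid x]\rangle$. By (T1) and Jensen's inequality, $\mathbb E\|\mathbb E[g\mid x]\|^2\le\min\{2\log|\mathcal X|,D\}$. Apply Cauchy–Schwarz.

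(b) Work conditionally on $E$. Let $p$ be the conditional law of $x$, and define $z$ as above. The matrix $O=\sqrt q\,U(\Sigma_p+\lambda I)^{1/2}$ is a contraction, and the quantity to bound is $\sqrt q\,\mathbb E[\langle z,O^\top g\rangle\mid E]$.

The conditional law of $g$ has relative entropy at most $\log(1/q)$. By (T1), replacing $g$ with a conditionally standard $g'$ changes the conditional expectation by at most $\sqrt{2d_\lambda\log(1/q)}$. Adding independent noise of covariance $I-O^\top O$ makes $O^\top g'$ standard without changing its correlation with $z$. That correlation is therefore at most $\Gamma_\lambda$. Finally, $q^{1/4}\sqrt{2\log(1/q)}\le2$.

(c) Write $\zeta_+=\int_0^11\{\zeta\ge v(u)\}\,du$, with $v(u)=\max\{u,w_0\}$. Part (b) applies to the matrix $vU$ and the event $\{\zeta\ge v\}$. The contribution of $\zeta_+$ is thus at most $\int_0^12G_\lambda/v(u)\,du=2G_\lambda(1+\log(1/w_0))$. For $\zeta_-$, replace $g$ by $-g$. ∎

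## Appendix B. Proof of the upper bound

### B.1. Proof of Lemma 2

The seminorm $N$ has Lipschitz constant $\bar\sigma=\max_x\|V^{-1/2}\psi(x)\|\le\sqrt{\pi/2}\,W$. By Jensen's inequality and the Gaussian Poincaré inequality, every orthogonal projection $P$ satisfies
$$\mathbb EN(Pg)^2\le\mathbb EN(g)^2\le3W^2. \tag{1}$$
Let $H=\mathbb E[\nabla N(g)g^\top]$. This is the Hessian at 0 of the convex function $u\mapsto\mathbb EN(g+u)$, so $H\succeq0$.

For a probe with seed $g$, let $z=\pm V^{-1/2}\psi(x)$, with the sign that makes $\langle z,g\rangle$ its value. Then $s=\|z\|^2$, and $|\langle z,u\rangle|\le N(u)$ for all $u$. Put $\Sigma=\mathbb E[zz^\top1\{s\le s^\circ\}]$.

**Step 1: maximizers align with $H$.** Let $\tau=(W/(8\bar G))^2\ge1/T$. Let $P$ project on the eigenvectors of $\Sigma$ with eigenvalue above $\tau$. Its rank is at most $\bar\sigma^2/\tau\le101\,T$. We have
$$(1-T^{-2})W\le\mathbb E\langle z,Pg\rangle+\mathbb E\big[\langle z,(I-P)g\rangle1\{s\le s^\circ\}\big]+\mathbb E\big[\langle z,(I-P)g\rangle1\{s>s^\circ\}\big].$$

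By (1) and Cauchy–Schwarz, the third term is at most $W/10$.

For the second term, apply Lemma 1(c) with $\zeta=\pm w(x)1\{s\le s^\circ\}$ and $U=(I-P)V^{-1/2}/\sqrt{2\tau}$. Its hypothesis holds because $\lambda V^{-1}\preceq I/T\preceq\tau I$. The term is at most $\bar G\sqrt{2\tau}\le W/5$.

For the first term, let $\hat g=g+Pg/T$ and $\Phi(u)=\langle\nabla N(u),Pu\rangle$. By the accuracy of the probe and convexity,
$$\langle z,Pg\rangle\le T\big(N(\hat g)-(1-T^{-2})N(g)\big)\le\frac{\Phi(\hat g)}{1+1/T}+\frac{N(g)}T .$$
The $\chi^2$-divergence of the law of $\hat g$ from that of $g$ is
$$\big(1-(2/T+1/T^2)^2\big)^{-{\rm rank}(P)/2}-1=O(1/T).$$
Since $|\Phi(u)|\le N(Pu)$, inequality (1) gives $\mathbb E\Phi(\hat g)\le\mathbb E\Phi(g)+CW/\sqrt T$. Moreover $\mathbb E\Phi(g)={\rm tr}(HP)\ge0$.

Combining the three terms, ${\rm tr}(HP)\ge W/2$ for large $T$. As $\Sigma\succeq\tau P$,
$${\rm tr}(H\Sigma)\ge W^3/(128\,\bar G^2). \tag{2}$$

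**Step 2: one update.** Fix $z\ne0$ with $s\le s^\circ$. Let $u=z/\|z\|$ and $a=\rho s/(1+\rho s)\in[\rho s/2,1/L]$. Then
$$V'^{-1}=V^{-1/2}(I-auu^\top)V^{-1/2}.$$

For a fresh standard $g$, the function $v\mapsto\mathbb EN((I-uu^\top)g+vu)$ is convex and $\bar\sigma$-Lipschitz. Its second derivative is a positive measure $\nu$ of mass at most $2\bar\sigma$. Let $\varphi_y$ be the $\mathcal N(0,y)$ density. The heat equation gives
$$W-W(V')=\frac12\int_{1-a}^1\!\int\varphi_y\,d\nu\,dy,\qquad u^\top Hu=\int\varphi_1\,d\nu .$$

For $|v|\le\sqrt L$ and $y\in[1-1/L,1]$, we have $\varphi_y(v)\ge\varphi_1(v)/3$. The region $|v|>\sqrt L$ contributes at most $We^{-L/2}$ to $\int\varphi_1d\nu$. Hence
$$W-W(V')\ge\frac a6\big(u^\top Hu-We^{-L/2}\big)_+\ge\frac\rho{12}\big(z^\top Hz-2W^3e^{-L/2}\big).$$
Average over the probe and use (2). For large $C_0$, we have $e^{-L/2}\le1/(512T)\le1/(512\bar G^2)$, which proves the lemma. ∎

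### B.2. Proof of Theorem 2

**Invariant.** We show that, with high probability, every pair $(\varepsilon,\mu)$ satisfies
$$|\mu(x)-f(x)|\le(\varepsilon+\Delta(x))/4\qquad\text{for all }x\in\mathcal A. \tag{3}$$
This holds initially. It implies $|\max\mu-\max f|\le\varepsilon/4$, and therefore
$$\tfrac12(\varepsilon+\Delta)\le\varepsilon/w\le\tfrac32(\varepsilon+\Delta). \tag{4}$$
In particular $w\Delta\le2\varepsilon$, and $w\ge\varepsilon/9\ge w_0$ in every epoch.

Call a pilot *good* if its mean value lies in $[W/2,2W]$ and a fresh probe has $\mathbb P(s>s^\circ)\le1/300$. Under (3), the first condition fails with probability at most $2e^{-cL}$, by Gaussian concentration. The second fails with probability at most $(299/300)^L$. With a good pilot, stopping implies $W\le4b$, and continuing implies $W>b$.

In step 5, the regularized design matrix $\widetilde V$ satisfies $\widetilde V\succeq V$ and is fixed before the pulls. The new estimate $\mu'$ obeys
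$$w(x)(\mu'-f)(x)=\psi(x)^\top\widetilde V^{-1}\sum_t\phi(x_t)\eta_t-F^{-2}\psi(x)^\top\widetilde V^{-1}\theta .$$
The last term is at most $\|\psi(x)\|_{\widetilde V^{-1}}\le\sqrt{\pi/2}\,W$ in absolute value.

The vector $V^{1/2}\widetilde V^{-1}\sum_t\phi(x_t)\eta_t$ satisfies the hypothesis of (T2). So $\max_xw|\mu'-f|\le C\sqrt L\,b$, except with probability $2e^{-L}$. For small $c_1$, (4) gives $|\mu'-f|\le(\varepsilon+\Delta)/8$. This implies (3) with $\varepsilon/2$.

There are $O(L^2(\gamma_\lambda+1))$ pilots, and $\gamma_\lambda\le TF^2$. For large $C_0$, the probability of any failure is at most $1/T$. Failures thus contribute at most 2 to the expected regret. Below we count only iterations and pulls made before the first failure.

**Cost of an epoch.** The pulls of step 5 cost at most
$$\sum_i(r_iw(x_i)^2+1)\Delta(x_i)\le2\varepsilon n+O(L\gamma_\lambda+1).$$
If the loop is left in step 4, all remaining rounds cost at most $2\varepsilon T$. In both cases the cost is at most $2\varepsilon\min\{n,T\}+O(L\gamma_\lambda+1)$.

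Suppose that $b\ge8\bar G/\sqrt T$. Since $b\le1$, Lemma 2 applies at every counted iteration, conditionally on its pilot. Adding $x^\circ$ can only decrease $W$ further. By convexity of $W\mapsto W^{-2}$, each iteration increases $W^{-2}$ by at least $c\rho/\bar G^2$ in conditional expectation.

Each such iteration starts with $W>b$ and increases $V$ by a factor at most $1+2/L$. It therefore ends with $W^{-2}\le4/b^2$. Summing over the boundedly many iterations,
$$\mathbb En\le C\bar G^2/b^2\le C\bar G^2L/\varepsilon^2 .$$

**Summation.** The condition on $b$ reads $\varepsilon\ge\varepsilon_*:=(8/c_1)\bar G\sqrt{L/T}$. Epochs above this threshold contribute $C\bar G^2L/\varepsilon$ each, and the others contribute $2\varepsilon T$ each. Both geometric sums are $O(\bar G\sqrt{TL})$. Playing greedily once $\varepsilon<T^{-1/2}$ costs at most $2\sqrt T$.

Since $\bar G\le CG_\lambda L$, the first claim follows. It is trivial for bounded $T$. The second claim follows from $R_T\le2T$, $\gamma_\lambda\le Cd_\lambda L$, $\min\{T,d_\lambda\}\le\sqrt{Td_\lambda}$, and Lemma 1(a). ∎

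## Appendix C. Proof of Theorem 3

We drop the subscript $\lambda$. By hypothesis, $G\le2\Gamma$. Fix a learner for every arm set. It suffices to find one admissible pair $(\mathcal A,f)$ with large regret. Indeed, if every arm set admitted a learner violating the theorem, that family of learners would admit no such pair.

Choose $x\sim p$ and a standard $g^\circ$ with $\mathbb E\langle z,g^\circ\rangle\ge\Gamma/2$, where $z=z(x)=(\Sigma_p+\lambda I)^{-1/2}\phi(x)$. Then $\mathbb Ezz^\top\preceq I$ and $\mathbb E\|z\|^2\le d$. Run the channel of (T3), with $B$ independent of $(x,g^\circ)$. This process is also known as stochastic localization (Eldan, 2013).

### C.1. Choosing a scale

We have $e(t)\le d$ and $te(t)\le\int_0^te\le2\log|\mathcal X|$. Hence $\Theta=\max_t\sqrt t\,e(t)$ is attained at some $t_*$.

We compare $\Theta$ with $\Gamma$ by chaining mutual information, in the manner of Asadi et al. (2018). For $a<b$, (T1) and (T3) give
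$$\mathbb E\langle M_b-M_a,g^\circ\rangle\le\Big(e(a)\int_0^be\Big)^{1/2}.$$
This is at most $\sqrt d$ for $(a,b)=(0,1/d)$, and at most $2\Theta$ for $b=4a$. For $b\ge4\log^2|\mathcal X|$, we also have
$$\mathbb E\langle z-M_b,g^\circ\rangle\le\sqrt{2e(b)\log|\mathcal X|}\le1 .$$
Telescoping yields $\Gamma/2\le\sqrt d+1+C\ell\Theta$, so $\Theta\ge\Gamma/(C\ell)$.

Set $r^2=e(t_*)\le d$. For $s\in[t_*/2,t_*]$, maximality gives $r^2\le e(s)\le2r^2$. We next show that this error is not carried by a rare event.

Let $x'$ be a conditionally independent copy of $x$ given $Y_s$, and put $z'=z(x')$. The vectors $g=(Y_s-sz)/\sqrt s$ and $g'=(Y_s-sz')/\sqrt s$ are standard, and $g-g'=\sqrt s(z'-z)$. Let $E=\{\|z-z'\|^2\ge u\}$. By exchangeability, and by Lemma 1(b) applied to $(x',g)$ and $(x,-g)$,
$$\sqrt s\,u\,\mathbb P(E)\le\sqrt s\,\mathbb E[\|z-z'\|^21_E]=2\,\mathbb E[\langle z'-z,g\rangle1_E]\le8\,\mathbb P(E)^{1/4}G .$$
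Thus $\mathbb P(E)\le(C\ell r^2/u)^{4/3}$. Integrating this tail and using Jensen's inequality,
$$\big(\mathbb E\|z-M_s\|^{5/2}\big)^{4/5}\le C\ell r^2. \tag{5}$$

Since $e(s)\ge r^2$, Hölder's inequality gives $\frac34r^2\le C\ell r^2\,\mathbb P(\|z-M_s\|\ge r/2)^{1/5}$. So, with $\beta=(C\ell)^{-5}$,
$$\mathbb P(\|z-M_s\|\ge r/2)\ge10\beta\qquad\text{for all }s\in[t_*/2,t_*]. \tag{6}$$

### C.2. The random instances

For a large constant $C_1$, set
$$K=\lceil C_1\ell^3/\beta^4\rceil,\quad\delta=\frac{t_*}{2K},\quad S=\delta r^2,\quad m=r\sqrt S=\frac\Theta{\sqrt{2K}},\quad\alpha=\min\Big\{\sqrt{\frac\beta{KT}},\frac\beta{3m}\Big\}.$$
Given any constant $C_2$, a large enough exponent in the hypothesis of the theorem ensures
$$S\ge m^2/d\ge C_2\ell/\beta^2. \tag{7}$$

**Increments.** Let $t_j=t_*/2+j\delta$. For $0\le j<K$, let $g_j$ be the increment of the innovation over $[t_j,t_{j+1}]$, divided by $\sqrt\delta$. The $g_j$ are independent and standard, and $g_j$ is independent of $\omega_j:=Y_{t_j}$. Moreover
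$$g_j=u_j+\tilde g_j-b_j,\qquad u_j=\sqrt\delta\,(z-M_{t_j}),\qquad b_j=\frac1{\sqrt\delta}\int_{t_j}^{t_{j+1}}(M_s-M_{t_j})\,ds, \tag{8}$$
where $\tilde g_j$ is standard and independent of $(\omega_j,x)$.

Put $\kappa_j=\delta(e(t_j)-e(t_{j+1}))$. Orthogonality of martingale increments and (T3) give
$$\sum_j\kappa_j\le S,\qquad\mathbb E\|b_j\|^2\le\kappa_j,\qquad\mathbb E\,{\rm KL}\big({\rm law}(g_j\mid\omega_j,x)\,\|\,\mathcal N(u_j,I)\big)\le\kappa_j/2. \tag{9}$$

**Tame pairs.** Let $v=z-M_{t_0}$ and $\bar\Sigma=\mathbb Evv^\top$, so that $\mathbb Ez^\top\bar\Sigma z\le{\rm tr}\,\bar\Sigma\le2r^2$. Fix $j$, and write $M(\omega)$ for $M_{t_j}$ as a function of $\omega_j$. A pair $\pi=(\omega,x)$ is *tame* if
$$\|M(\omega)\|^2\le d/\beta,\qquad\|z(x)-M(\omega)\|^2\le2r^2/\beta,\qquad z(x)^\top\bar\Sigma z(x)\le2r^2/\beta .$$
By Markov's inequality, $(\omega_j,x)$ is tame with probability at least $1-3\beta$.

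**The pool.** Set
$$c_0=10^{-5},\qquad\iota=c_0\beta S+1/\beta,\qquad n_1=\lceil T\log|\mathcal X|/\beta^2\rceil,\qquad n_2=\lceil e^{2\iota}\rceil .$$
Draw $n_1$ independent copies of $\omega_j$. For each copy $\omega$, draw $n_2$ independent arms from the law of $x$ given $\omega_j=\omega$. These $n_1n_2$ pairs form the *pool*.

Let $\mathcal A$ consist of the arms of the tame pairs in the pool. If there are none, use the arm of one fixed tame pair. The reward is $f=\alpha\langle z(\cdot),g\rangle$, with $g$ drawn in one of two ways.

- Under the **reference law** $\mathsf Q$, the triple $(\omega,x,g)$ is distributed as $(\omega_j,x,g_j)$, independently of the pool.
- Under the **planted law** $\mathsf P$, a pair $\pi_\star$ is chosen uniformly from the pool. Then $g$ is drawn from the law of $g_j$ given $(\omega_j,x)=\pi_\star$.

**Likelihood ratios.** For a transcript $h=(x_t,y_t)_{t\le T}$, let ${\rm lik}(h\mid g)=\prod_t\varphi_1(y_t-\alpha\langle z(x_t),g\rangle)$, and define
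$$\Lambda_\pi(h)=\frac{\mathbb E[{\rm lik}(h\mid g_j)\mid(\omega_j,x)=\pi]}{\mathbb E[{\rm lik}(h\mid g_j)]} .$$
For every pool and learner, this is the likelihood ratio of the transcript given $\pi$, relative to a standard $g$. The action probabilities cancel in this ratio. Since $g_j$ is independent of $\omega_j$,
$$\mathbb E[\Lambda_{(\omega_j,x)}(h)\mid\omega_j]=1\qquad\text{for every }h. \tag{10}$$

### C.3. Some increment reveals little

Let $\mathsf h$ be the random transcript, and let $I_j=\mathbb E_{\mathsf Q}\log\Lambda_{(\omega,x)}(\mathsf h)$. We claim that
$$\max\{I_j,\kappa_j\}\le c_0\beta^2S\qquad\text{for some }j. \tag{11}$$

Let $Z$ have rows $z(x_t)^\top$, and put $Q=\alpha^2Z^\top(I+\alpha^2ZZ^\top)^{-1}Z$. Then $0\preceq Q\preceq I$, $Q\preceq\alpha^2Z^\top Z$, and ${\rm rank}\,Q\le T$.

For a fixed pool, let $P_u$ be the law of the transcript when $g\sim\mathcal N(u,I)$. Gaussian integration shows that $\log(dP_u/dP_0)$ is a linear function of $u$ minus $u^\top Qu/2$. Hence
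$$\log\frac{dP_u}{dP_0}=\log\frac{dP_{2u}}{dP_u}+u^\top Qu .$$
Any law $P$ satisfies $\mathbb E_P\log(dP_{2u}/dP_u)\le{\rm KL}(P\|P_u)$. It follows that
$${\rm KL}(P\|P_0)\le2\,{\rm KL}(P\|P_u)+\mathbb E_Pu^\top Qu .$$
Take for $P$ the reference law of the transcript given $(\omega,x)$, and take $u=u_j$. Data processing and (9) give
$$I_j\le\bar I_j:=\kappa_j+\mathbb E\,u_j^\top Q_ju_j ,$$
where $Q_j$ is the matrix $Q$ in the $j$-th reference experiment.

Now run all $K$ reference experiments on the same $(x,Y)$, with independent pools, noise and internal randomness. Each $Q_j$ depends only on $g_j$ and its own auxiliary randomness. So $Q_0,\dots,Q_{K-1}$ are independent.

Given $\mathcal F_{t_{j+1}}$ and that auxiliary randomness, $Q_j$ is fixed and $z$ has mean $M_{t_{j+1}}$. Therefore
$$\mathbb E\|z-M_{t_j}\|_{Q_j}^2\le\mathbb E\|z-M_{t_{j+1}}\|^2_{Q_j}+\kappa_j/\delta\le\mathbb E\|v\|_{Q_j}^2+\kappa_j/\delta .$$
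With $\Xi=\sum_j(Q_j-\mathbb EQ_j)$, we obtain
$$\sum_j\bar I_j\le2S+\delta\sum_j{\rm tr}(\bar\Sigma\,\mathbb EQ_j)+\delta\,\mathbb E\big[\|v\|^2\|\Xi\|\big].$$

Only arms of tame pairs are played, so ${\rm tr}(\bar\Sigma Q_j)\le2\alpha^2Tr^2/\beta\le2r^2/K$. The middle term is at most $2S$.

For the last term, note that $\|(\sum_jQ_j^2)^{1/2}\|_p\le\sqrt K\,T^{1/p}$ for Schatten norms. Symmetrization and (T4), with an even order $p\ge6$ comparable to $\ell$, give $(\mathbb E\|\Xi\|^5)^{1/5}\le C\sqrt{K\ell}$. By Hölder's inequality and (5), the last term is at most $CS\ell^{3/2}\sqrt K$.

Some $j$ therefore has $\bar I_j\le CS\ell^{3/2}/\sqrt K$. This proves (11) when $C_1$ is large. We fix this $j$.

### C.4. Knowing the pool does not help

Under $\mathsf Q$, the negative part of $\log\Lambda$ has expectation at most 1. By (11) and Markov's inequality,
$$\mathsf Q(\Lambda_{(\omega,x)}(\mathsf h)\le e^\iota)\ge1-\beta .$$

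Put $\widetilde\Lambda=\Lambda\,1\{\Lambda\le e^\iota\}$. Let $\Psi({\rm pool},h)$ be the average of $\widetilde\Lambda_\pi(h)$ over the pool, and let $\bar\Psi(h)$ be its expectation for fixed $h$. A change of measure gives
$$\mathsf Q(\Lambda_{(\omega,x)}(\mathsf h)\le e^\iota)=\mathbb E_{\mathsf Q}\bar\Psi(\mathsf h),\qquad\mathsf P(\Lambda_{\pi_\star}(\mathsf h)\le e^\iota)=\mathbb E_{\mathsf Q}\Psi({\rm pool},\mathsf h).$$

Fix $h$. Given the $n_1$ copies of $\omega_j$, the terms of $\Psi$ are independent and lie in $[0,e^\iota]$. By (10), their conditional means lie in $[0,1]$. Two applications of Hoeffding's lemma show that $\Psi-\bar\Psi$ is sub-Gaussian with variance proxy
$$\frac{e^{2\iota}}{4n_1n_2}+\frac1{4n_1}\le\frac1{2n_1}.$$

Under $\mathsf Q$, each $y_t$ is independent of the pool, given the earlier transcript and $x_t$. The chain rule gives $I({\rm pool};\mathsf h)\le T\log|\mathcal X|$. By (T5), the two expectations above differ by at most $\beta$. Hence
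$$\mathsf P(\Lambda_{\pi_\star}(\mathsf h)\le e^\iota)\ge1-2\beta .$$

Call a pair in the pool *isolated* if it is tame and no other tame pair in the pool has the same arm. A transcript plays the arms of at most $T$ isolated pairs. The same change of measure gives
$$\mathsf P(\pi_\star\text{ is isolated and its arm is played})\le2\beta+\frac{Te^\iota}{n_1n_2}\le3\beta. \tag{12}$$

### C.5. The planted arm is much better than the others

Under $\mathsf P$, the triple $(\pi_\star,g)$ has the law of $(\omega_j,x,g_j)$. Condition on the planted index. Then $g$ is standard and independent of the collection formed by all $n_1$ copies of $\omega_j$ and all non-planted arms. This holds because $g_j$ is independent of $\omega_j$, and the arms are conditionally independent.

By (7), we have $\log(4n_1/\beta)\le C\ell$ and $\log(4n_1n_2/\beta)\le3c_0\beta S$. A Gaussian union bound shows that the following two statements hold together with probability at least $1-\beta$.

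- Every copy with $\|M(\omega)\|^2\le d/\beta$ satisfies
$$|\langle M(\omega),g\rangle|\le\sqrt{(2d/\beta)\log(4n_1/\beta)}\le m/32 .$$
- Every non-planted tame pair satisfies
$$|\langle z(x)-M(\omega),g\rangle|\le\sqrt{(4r^2/\beta)\log(4n_1n_2/\beta)}\le\sqrt{12c_0}\,m\le m/32 .$$

For the planted pair, (8) gives
$$\langle z-M,g\rangle=\sqrt\delta\,\|z-M\|^2+\langle z-M,\tilde g_j-b_j\rangle .$$
By (9), the last term has mean absolute value at most $\sqrt2\,r(1+\sqrt{\kappa_j})$. By (7), (11) and Markov's inequality, its absolute value is at most $m/32$ with probability at least $1-\beta$. Also, $\|g\|^2\le D/\beta$ with probability at least $1-\beta$.

Combine these events with (6) and the tameness of $\pi_\star$. With probability at least $4\beta$, the planted arm lies in $\mathcal A$, $\|g\|^2\le D/\beta$, and
$$\frac{3m}{16}\le\langle z(x_\star),g\rangle\le\frac{3m}\beta,\qquad|\langle z(x),g\rangle|\le\frac m{16}\quad\text{for every other tame pair}.$$
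On this event $\pi_\star$ is isolated. The reward is admissible, since $|f|\le3\alpha m/\beta\le1$ on $\mathcal A$ and $\|f\|^2\le\alpha^2\|g\|^2/\lambda\le D/(\lambda T)$.

By (12), with probability at least $\beta$ this event holds and the planted arm is never played. The regret is then at least $T\alpha m/8$. Regret is nonnegative, so some admissible realization of $(\mathcal A,f)$ satisfies
$$\mathbb ER_T\ge\frac{\beta T\alpha m}8=\frac\beta8\min\Big\{\frac{\Theta\sqrt{\beta T}}{\sqrt2\,K},\ \frac{\beta T}3\Big\}\ge\ell^{-C}\min\{\Gamma\sqrt T,\,T\}.\qquad∎$$
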